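# Qualitative robustness at every law: weak continuity with dimension-free bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dimension two and higher, no affine equivariant location functional is weakly continuous at every law. We show that, for small contamination, optimal affine invariant bias is nevertheless compatible with such continuity. For every $d$ we construct a location and scatter functional, equivariant under similarities, that is weakly continuous at every law on $\mathbb R^d$. Its bias at any normal law, singular or not, is at most $M\varepsilon$ in that law's own norm, for all total variation perturbations of size $\varepsilon\le\varepsilon_1$. On laws carried by the unit ball it is Hölder continuous in the Prokhorov metric. All the constants are absolute. For laws whose directional $q$-th moments, $q\ge4$, are controlled by their variances, a location functional with the same continuity properties attains the optimal order $\varepsilon^{1-1/q}$ for small $\varepsilon$, again uniformly in $d$.

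*AMS subject classifications:* Primary 62F35; secondary 62H12, 60B10.

*Keywords and phrases:* qualitative robustness, weak continuity, maximum bias, affine equivariance.

## 1. Qualitative robustness and bias

Let $\mathcal P$ be the space of probability laws on $\mathbb R^d$, with the Prokhorov metric $\pi$. Following Hampel [9], a procedure is *qualitatively robust* at $P$ if its distributions under $P$ and $Q$ are close, for all large sample sizes, whenever $Q$ is close enough to $P$. Mizera [14, Theorem 1 and Proposition 1] proved that evaluating a functional at the empirical law gives a qualitatively robust and consistent procedure wherever the functional is weakly continuous. He also proved a converse for regular representations.

His motivating example was the Tukey median, which is weakly continuous only at some laws [15]. His closing remarks record the objection that continuity may be too much to ask, since procedures in common use violate it. We ask what it costs to insist on it at *every* law, and we measure the cost by bias.

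Write $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. A mixture $(1-\varepsilon)G+\varepsilon H$ is within $\varepsilon$ of $G$ in this distance.

**Definition 1.** Let $G$ have mean $\mu$ and covariance $\Sigma$, and put
$$\|z\|_\Sigma=\sup\{v\cdot z:\ v^{\top}\Sigma v\le1\}.$$
The *bias* of a location functional $T$ at $P$, relative to $G$, is $\|T(P)-\mu\|_\Sigma$.

This is the Mahalanobis norm, so the bias does not depend on the coordinate system. When $\Sigma$ is singular, the bias is finite only if $T(P)$ lies in the flat carrying $G$.

At the normal model, the Tukey median has bias $O(\mathrm{TV}(P,G))$ for small contamination, uniformly in $d$ and $\Sigma$ [5, 3]. Dimension-free bounds are also available from projection, depth and minimum distance methods, for scatter and for models defined by moment conditions [12, 6, 3, 20]. The usual way to make such a bound uniform in $\Sigma$ is affine equivariance.

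That route excludes continuity. An affine equivariant functional that is weakly continuous everywhere is also equivariant under singular affine maps. For $d\ge2$ it must then equal the mean at empirical laws, and the mean is not weakly continuous; see Obenchain [16] and Dudley [7]. Accordingly, the $t$-functionals of [8] extend continuously to all laws only for $d=1$. Simply dropping affine equivariance does not help. Contamination pulls the spatial median, for instance, off the flat carrying a singular model, which makes its bias infinite.

A planar example shows the difficulty. The laws of $(X,\lambda Y)$ converge to that of $(X,0)$ as $\lambda\to0$, whatever $Y$ is. A continuous functional must therefore settle its first coordinate before it sees $Y$. Yet $Y$ may reveal which observations were outliers, and the norm $\|\cdot\|_\Sigma$ treats that information alike for all $\lambda>0$. In $\mathbb R^d$ this can happen $d-1$ times in succession, and each premature decision can add a new error. We prove that these errors need not accumulate.

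## 2. Weak continuity at every law

A *similarity* is a map $x\mapsto sOx+b$ with $s>0$ and $O$ orthogonal. We write $\|\cdot\|_F$ for the Frobenius norm and $\mathrm{KL}(Q,G)=\int\log(dQ/dG)\,dQ$.

**Theorem 1.** *There are absolute constants $\varepsilon_1>0$ and $M$ with the following property. For every $d$ there is a functional $(T,S)$ on $\mathcal P$, with $T(P)\in\mathbb R^d$ and $S(P)$ positive semidefinite, such that:*

(i) *it is equivariant under similarities and weakly continuous at every $P\in\mathcal P$;*

(ii) *for all $P,Q$ carried by the unit ball,*
$$|T(P)-T(Q)|+\|S(P)-S(Q)\|_F\le M\,\pi(P,Q)^{1/8};$$

(iii) *for every $P$ and every normal law $G$, singular or not, with $\varepsilon=\mathrm{TV}(P,G)\le\varepsilon_1$,*
$$\mathrm{KL}\big(N(T(P),S(P)),G\big)\le M\varepsilon^2 .$$

By Lemma 5(c) below, applied on the flat carrying $G=N(\mu,\Sigma)$, part (iii) gives
$$\|T(P)-\mu\|_\Sigma+\|\Sigma^{-1/2}(S(P)-\Sigma)\Sigma^{-1/2}\|_F=O(\varepsilon).$$
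The inverses are taken on the range of $\Sigma$. The order is optimal even without continuity, since $\mathrm{TV}(N(0,1),N(\varepsilon,1))\le\varepsilon$. Pinsker's inequality gives another form of the result, valid for all $P$ with an absolute constant $M'$:
$$\mathrm{TV}\big(P,N(T(P),S(P))\big)\le M'\inf_{G\text{ normal}}\mathrm{TV}(P,G).$$
Thus a nearly closest normal law in total variation can be chosen weakly continuously.

For location, normality is not needed. For $q\ge4$ and $\kappa\ge1$, let $\mathcal G(q,\kappa)$ be the class of laws with finite $q$-th moments such that
$$\big(\mathbb E|v\cdot(X-\mu)|^q\big)^{1/q}\le\kappa\,(v^\top\Sigma v)^{1/2}\qquad\text{for all }v. \tag{1}$$
Singular and discrete laws are allowed.

**Theorem 2.** *For every $q\ge4$, $\kappa\ge1$ and $d$ there is a location functional $T$ on $\mathcal P$ with the following properties. It satisfies* (i) *and the location part of* (ii)*, with $M$ depending only on $q$ and $\kappa$. Moreover,*
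$$\|T(P)-\mu\|_\Sigma\le35\,\kappa\sqrt q\;\varepsilon^{1-1/q}$$
*whenever $G\in\mathcal G(q,\kappa)$ has mean $\mu$ and covariance $\Sigma$, and $\varepsilon=\mathrm{TV}(P,G)\le10^{-5}/(q\kappa^4)$.*

For $\kappa\ge2$ the exponent is optimal already when $d=1$. To see this, compare the uniform law on $\{-1,1\}$ with its $\varepsilon$-contamination by a point mass at $\varepsilon^{-1/q}$.

Neither functional uses the value of $\varepsilon$. By Mizera's theorem, both give procedures that are consistent and qualitatively robust at every law. Part (ii) bounds the effect of rounding bounded data, uniformly in the sample size, the dimension and the condition number. Theorem 2 is also a finite-sample statement, because $P$ and $G$ may be the empirical laws of a corrupted and a clean sample.

The next proposition makes the planar example precise. It shows that any proof of the theorems must solve a sequential problem.

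**Proposition 1.** *Suppose that $T$ is weakly continuous on $\mathcal P$ and satisfies one of the location bias bounds above. Then the same bound holds for a functional whose $k$-th coordinate, for every $k$, depends only on the joint law of the first $k$ coordinates of the data.*

Our construction works with resolutions in place of coordinates. At resolution $R$ it forms a convex set of estimates acceptable to all models that fit the data at that resolution. Acceptability is defined by a bounded potential, which increases as finer detail appears and pays for the new errors. On suitably standardized laws, the functional is the limit of successive projections onto these sets.

## 3. Proofs

Let $\mathcal G$ be either the class of normal laws or $\mathcal G(q,\kappa)$. The normal laws satisfy (1) with $q=4$ and $\kappa^4=3$. The constants in $O(\cdot)$ are absolute in the first case and depend only on $q,\kappa$ in the second. They never depend on $d$ or $R$.

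Estimates lie in a Euclidean space $\mathcal H$. In the first case it consists of pairs $(m,S)$ with $S$ symmetric, and has squared norm $|m|^2+\|S\|_F^2$. In the second case $\mathcal H=\mathbb R^d$.

The constant $\varepsilon_1$ will be fixed separately in the two cases. Let $\mathcal D$ be the set of $P$ for which some $G_P\in\mathcal G$ satisfies
$$\mathrm{TV}(P,G_P)\le\varepsilon_1,\qquad|\mu|\le8,\qquad\operatorname{tr}\Sigma\le1 .$$
We use Strassen's theorem [19]: if $\pi(P,P')=\eta$, there is a coupling with $|X-X'|\le\eta$ outside an event of probability at most $\eta$.

**Lemma 1.** *For $P\in\mathcal D$ and $0<R\le1$, let $K_R(P)\subset\mathcal H$ be nonempty closed convex sets such that:*

(a) *every point of $K_1(P)$ has norm $O(1)$;*

(b) *every point of $K_R(P)$ is within $O(R)$ of $K_{R/2}(P)$;*

(c) *every point of $K_R(P)$ is within $O(\zeta^{1/4})$ of $K_R(P')$, whenever $P'\in\mathcal D$ and $\zeta=\pi(P,P')/R$ is below a small constant.*

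*Put $z_{-1}=0$, and let $z_k$ be the point of $K_{2^{-k}}(P)$ nearest to $z_{k-1}$. Then $z_k$ has a limit $\theta(P)=O(1)$, and $|\theta(P)-\theta(P')|=O(\pi(P,P')^{1/8})$.*

*Proof.* By (a) and (b), $|z_k-z_{k-1}|=O(2^{-k})$. This gives the first assertion.

Let $y,y'$ be the points nearest to $z$ in two closed convex sets at Hausdorff distance at most $h$. Then
$$(z-y)\cdot(y'-y)\le h|z-y|,\qquad(z-y')\cdot(y-y')\le h|z-y'|.$$
Adding these gives $|y-y'|^2\le h(2|z-y|+h)$.

We may assume that $\eta=\pi(P,P')>0$ is small. Choose $n$ with $2^{-n}\le\eta^{1/5}<2^{1-n}$. Nearest point maps are nonexpansive, so for $k\le n$,
$$|z_k-z_k'|\le|z_{k-1}-z_{k-1}'|+O\big(2^{-k/2}(2^k\eta)^{1/8}+(2^k\eta)^{1/4}\big).$$
Sum over $k\le n$ and add the two tails, which are $O(2^{-n})$. □

**Lemma 2.** *Let $K=\{z:L_i(z)\le b_i\text{ for all }i\}$, where the $L_i$ are convex and $b_i\ge b\ge0$. Suppose that $L_i(z^\circ)\le b_i/2$ for all $i$. If $L_i(z)\le b_i+\gamma$ for all $i$, with $\gamma>0$, and $|z-z^\circ|^2=O(b+\gamma)$, then $z$ is within $O(\sqrt\gamma)$ of $K$.*

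*Proof.* For $t=2\gamma/(b+2\gamma)$ we have $(1-t)\gamma=tb/2$. Hence $(1-t)z+tz^\circ\in K$. Finally, $t\sqrt{b+\gamma}\le\sqrt{2\gamma}$. □

**Lemma 3.** *Suppose that $\varepsilon_1\le\beta=1/(100\kappa^4)$. There are a location functional $a$ and a scale functional $r\ge0$, equivariant under similarities, weakly continuous on $\mathcal P$, and $O(1)$-Lipschitz in $\pi$ on laws carried by the unit ball, such that*
$$\operatorname{tr}\Sigma\le r(P)^2,\qquad|\mu-a(P)|\le8r(P)$$
*whenever $G\in\mathcal G$ and $\mathrm{TV}(P,G)\le\varepsilon_1$.*

*Proof.* Let $X,X_1$ be independent with law $P$, and let $F$ be the distribution function of $|X-X_1|$. Put
$$r=\beta^{-1}\int_{1-2\beta}^{1-\beta}F^{-1}(u)\,du,$$
so that $F(r)\ge1-2\beta$. If $r=0$, then $P$ has an atom of mass at least $1-2\beta$, and we let $a$ be that atom. If $r>0$, put $\psi(t)=\min\{1,(2-t)_+\}$ and
$$w(x)=\big(\mathbb E\,\psi(|x-X_1|/r)-\tfrac23\big)_+,\qquad a=\frac{\mathbb E\,Xw(X)}{\mathbb E\,w(X)}.$$
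The denominator is at least $1/4$. If $w(x)>0$, the ball of radius $2r$ about $x$ has mass above $2/3$. All such $x$ are therefore within $4r$ of each other. In both cases, the ball of radius $6r$ about $a$ has mass above $2/3$.

Under $G$, the variable $|X-X_1|^2$ has mean $2\operatorname{tr}\Sigma$. By (1) and Minkowski's inequality, its second moment is at most $16\kappa^4(\operatorname{tr}\Sigma)^2$. By the Paley–Zygmund inequality it is at least $\operatorname{tr}\Sigma$ with probability above $6\beta$. Under $P$ that probability exceeds $4\beta$, so $r^2\ge\operatorname{tr}\Sigma$. By Chebyshev's inequality the ball of radius $2r$ about $\mu$ has $P$-mass above $1/2$. Hence $|\mu-a|\le8r$.

For continuity, take a ball of radius $\ell$ with $P$-mass at least $1-\beta/8$, and let $\eta=\pi(P,P')\le\beta/4$. Coupling shifts the quantiles of $|X-X_1|$ by at most $2\eta$ in level and in value. Therefore
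$$|r-r'|\le e:=2\eta+4\ell\eta/\beta,\qquad r\le2\ell.$$
Comparing the balls of mass above $2/3$ gives $|a-a'|\le6r+6r'+\eta$. This is $O(e)$ if $r\le2e$.

If $r>2e$, then $|w(x)-w'(x')|=O(e/r)$ whenever $|x-x'|\le\eta$, and both weights vanish beyond distance $O(r)$ from $a$. The coupling gives
$$\mathbb E\,(X'-a)w'(X')=\mathbb E\,(X-a)w(X)+O(e)=O(e).$$
So $|a-a'|=O(e)$ again. On the unit ball we may take $\ell=1$. □

**Lemma 4.** *Assume the hypotheses of Lemmas 1 and 3. Suppose that $K_R$ commutes with orthogonal maps and that the matrix part of $\theta$, if present, is positive semidefinite. Then $\theta$ has an extension to $\mathcal P$ for which the following functional satisfies* (i) *and* (ii)*. If $r(P)=0$, its value is $a(P)$, with zero scatter. Otherwise its value is $\theta(\tilde P)$ transformed back to the original coordinates, where $\tilde P$ is the law of $(X-a(P))/r(P)$.*

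*Proof.* We use Minty's theorem [13]: a map from a subset of any metric space into a Hilbert space, Hölder with exponent at most $1/2$, extends to the whole space with the same exponent and constant. Extend $\theta$ in this way, project its matrix part onto the positive semidefinite cone, and average over the orthogonal group. The last two operations preserve the Hölder bound and the values on $\mathcal D$. The extension is $O(1)$, because $\pi\le1$.

Equivariance is now clear, as is weak continuity where $r>0$. Where $r=0$, continuity follows from the boundedness of $\theta$.

Let $P,P'$ be carried by the unit ball, with $\eta=\pi(P,P')$ and $r\le r'$. If $r\le\sqrt\eta$, their estimates differ by $O(\sqrt\eta)$. Otherwise $\pi(\tilde P,\tilde P')=O(\eta/r^2)$, and the estimates differ by $O(\eta+r(\eta/r^2)^{1/8})=O(\eta^{1/8})$. □

Suppose that $\mathrm{TV}(P,G)\le\varepsilon_1$ for some $G\in\mathcal G$. By Lemma 3, either $r(P)=0$ and $G$ is the point mass at $a(P)$, or $\tilde P\in\mathcal D$. The bias bounds are invariant under similarities. For each theorem it therefore remains to construct the sets $K_R$ and to bound the bias of $\theta$ on $\mathcal D$.

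We begin with the normal model. The following facts are known; see [4, 1] for (b).

**Lemma 5.** *Let $G=N(\mu,V)$ and $G'=N(m,U)$ be nonsingular.*

(a) *If a polynomial $f$ of degree at most two satisfies $|f|\le b$ outside a set of $G$-measure less than $1/144$, then $\int f^2dG\le4b^2$.*

(b) *If $\mathrm{TV}(G',G)\le1/600$, then $\mathrm{KL}(G',G)\le C_1\mathrm{TV}(G',G)^2$, where $C_1=1200^2$.*

(c) *If $\mathrm{KL}(G',G)\le1$, then*
$$|V^{-1/2}(m-\mu)|^2+\|V^{-1/2}(U-V)V^{-1/2}\|_F^2\le20\,\mathrm{KL}(G',G).$$

*Proof.* Gaussian hypercontractivity [10, Chapter 5] gives $\int f^4dG\le81(\int f^2dG)^2$. By the Paley–Zygmund inequality, $f^2\ge\frac14\int f^2dG$ with probability at least $1/144$. This proves (a).

For (b), let $t=\mathrm{TV}(G',G)$ and $f=\log(dG'/dG)$. By Markov's inequality, $|e^f-1|\le300t$, and hence $|f|\le600t$, outside a set of $G$-measure at most $1/150$. So $\int f^2dG\le C_1t^2$, and by symmetry the same holds under $G'$. Thus
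$$\mathrm{KL}(G',G)=\int(e^{-f}-1+f)\,dG'\le\tfrac12\int f^2\,d(G+G')\le C_1t^2 .$$

For (c), let $\lambda_i$ be the eigenvalues of $V^{-1/2}UV^{-1/2}$. Then
$$2\,\mathrm{KL}(G',G)=|V^{-1/2}(m-\mu)|^2+\sum_i(\lambda_i-1-\log\lambda_i).$$
This forces $\lambda_i\le5$, and then the $i$-th summand is at least $(\lambda_i-1)^2/10$. □

Write $P^R=P*N(0,R^2I)$. Put $\alpha=10^{-4}$, and define the potential
$$\Psi_\tau(P,G)=\sup_{|f|\le\tau}\Big\{\int f\,d(P-G)-\tfrac12\int f^2dG\Big\},$$
the supremum being over measurable functions. Clearly $0\le\Psi_\tau\le2\tau\,\mathrm{TV}(P,G)$.

Fix $R$. Let $X$ have law $P^{R/2}$, and let $Y$ be $X$ plus independent $N(0,\frac34R^2I)$ noise, so that $Y$ has law $P^R$. Denote the conditional law of $X$ given $Y=y$ by $P_y$. For normal $G$ define $G_y$ in the same way, and put
$$u_G(y)=\mathrm{TV}(P_y,G_y),\qquad\delta(G)=\min\{\delta\ge0:\ G^R(u_G>\delta)\le10^{-3}\}.$$

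**Lemma 6.** *If $\mathrm{TV}(P^{R/2},G^{R/2})\le\alpha\tau$ and $\tau\le1$, then $\delta(G)\le\tau/2$ and*
$$\Psi_\tau(P^{R/2},G^{R/2})\ge\Psi_\tau(P^R,G^R)+\delta(G)^2/5000 .$$

*Proof.* The case $\tau=0$ is trivial. Let $\hat P,\hat G$ be the two joint laws of $(X,Y)$. They are within $\alpha\tau$ in total variation, so $\int u_G\,dG^R\le2\alpha\tau$. Markov's inequality gives $\delta=\delta(G)\le\tau/2$.

Let $\rho=dP^R/dG^R$. The supremum defining $\Psi_\tau(P^R,G^R)$ is attained at $f_1$, the truncation of $\rho-1$ to $[-\tau,\tau]$. Again by Markov's inequality, the set
$$E=\{u_G\ge\delta,\ |\rho-1|\le\tau/2\}$$
has $G^R$-measure at least $10^{-3}-4\alpha=6\cdot10^{-4}$. Let $B_y$ be the set on which the density of $P_y$ exceeds that of $G_y$, and put
$$f_2(x,y)=\delta\,1_E(y)\big(1_{B_y}(x)-G_y(B_y)\big).$$
Then $|f_1+f_2|\le\tau$, and $f_2$ has conditional mean zero given $Y$ under $\hat G$. Moreover,
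$$\int f_2\,d\hat P=\delta\int_Eu_G\,\rho\,dG^R\ge\tfrac12\delta^2G^R(E),\qquad\tfrac12\int f_2^2\,d\hat G\le\tfrac18\delta^2G^R(E).$$
Hence $\Psi_\tau(\hat P,\hat G)\ge\Psi_\tau(P^R,G^R)+\delta^2/5000$. Averaging a test function over the noise, with $X$ fixed, shows by Jensen's inequality that $\Psi_\tau(\hat P,\hat G)\le\Psi_\tau(P^{R/2},G^{R/2})$. □

**Proof of Theorem 1.** Put
$$A=10^5C_1,\qquad\tau_0=\frac{10^{-3}}{\sqrt A},\qquad\tau_1=\frac{\tau_0}{8\sqrt A},\qquad\varepsilon_1=\alpha\tau_1 .$$
For $P\in\mathcal D$, let $H_R(P)$ be the set of pairs $(G,\tau)$ with $G$ normal, $0\le\tau\le\tau_0$ and $\mathrm{TV}(P^R,G^R)\le\alpha\tau$. It contains $(G_P,\tau_1)$, and $H_{R/2}(P)\subset H_R(P)$.

For $z=(m,S)$ write $Q_z^R=N(m,S+R^2I)$. Let $K_R(P)$ consist of those $z$ for which $S+R^2I$ is positive definite and
$$\mathrm{KL}(Q_z^R,G^R)\le A\big(\Psi_\tau(P^R,G^R)+\tau^2\big)\qquad\text{for all }(G,\tau)\in H_R(P). \tag{2}$$
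The left side, set to $+\infty$ when $S+R^2I$ is not positive definite, is convex and lower semicontinuous in $z$. So $K_R(P)$ is closed and convex. The definition commutes with orthogonal maps. By Pinsker's inequality, (2) implies
$$\mathrm{KL}(Q_z^R,G^R)\le2A\tau^2,\qquad\mathrm{TV}(Q_z^R,G^R)\le\sqrt A\,\tau\le10^{-3}. \tag{3}$$

Comparison with $G_P$, using Lemma 5(b,c), shows that $H_R(P)$ is compact and that its covariances have operator norm $O(1)$. Let $(G^\circ,\tau^\circ)$ be a member with least $\tau$, and let $z^\circ$ be the parameters of $G^\circ$. For every $(G,\tau)\in H_R(P)$,
$$\mathrm{KL}(Q_{z^\circ}^R,G^R)\le C_1(2\alpha\tau)^2\le A\tau^2/2 . \tag{4}$$
In particular $K_R(P)$ is nonempty. We now verify the conditions of Lemma 1.

*Condition* (a) follows from (3) for $G_P$ and Lemma 5(c).

*Condition* (b). Let $z\in K_R(P)$. Choose $G^*=N(\mu^*,\Sigma^*)$ minimizing $\delta(G)$ among the laws occurring in $H_{R/2}(P)$. If the infimum is not attained, apply the argument to a minimizing sequence and take a limit point of the resulting points $z'$.

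Draw $Y$ from $Q_z^R$, and then draw $X$ from $G^*_Y$. Put $V=\Sigma^*+R^2I$ and $\Lambda=I-\frac34R^2V^{-1}$. By the formula for normal conditional laws, $X$ has law $Q_{z'}^{R/2}$, where $z'=(m',S')$ is given by
$$m'-\mu^*=\Lambda(m-\mu^*),\qquad S'-\Sigma^*=\Lambda(S-\Sigma^*)\Lambda .$$
In operator norm, $\|\Lambda\|\le1$, $\|(I-\Lambda)V^{1/2}\|\le R$ and $\|V\|=O(1)$. Together with (3) and Lemma 5(c), this gives $|z'-z|=O(R)$.

Now let $(G,\tau)\in H_{R/2}(P)$. Apply (3) to $G$ and to $G^*$. Outside a set of $Q_z^R$-measure at most $4\cdot10^{-3}<1/144$,
$$\mathrm{TV}(G_y^*,G_y)\le\delta(G^*)+\delta(G)\le2\delta(G)\le\tau_0 .$$
For such $y$, Lemma 5(b) gives $\mathrm{KL}(G_y^*,G_y)\le4C_1\delta(G)^2$. This divergence is a polynomial of degree at most two in $y$. By Lemma 5(a), its mean under $Q_z^R$ is therefore at most $8C_1\delta(G)^2$. The chain rule and the data processing inequality yield
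$$\mathrm{KL}(Q_{z'}^{R/2},G^{R/2})\le\mathrm{KL}(Q_z^R,G^R)+8C_1\delta(G)^2 .$$
Since $8C_1\le A/5000$, (2) and Lemma 6 show that $z'\in K_{R/2}(P)$.

*Condition* (c). Coupling gives $\xi=\mathrm{TV}(P^R,P'^R)\le2\zeta$, and we may assume $\xi\le\alpha\tau_0/2$. Let $z\in K_R(P)$ and $(G,\tau)\in H_R(P')$.

If $\tau\le\tau_0/2$, then $(G,\tau+\xi/\alpha)\in H_R(P)$. Write the test functions as $\tau g$ with $|g|\le1$. This shows that the right side of (2) increases by at most $O(\xi)$ when $(P',\tau)$ is replaced by $(P,\tau+\xi/\alpha)$.

If $\tau>\tau_0/2$, then (3) for $(G_P,\tau_1)$ gives
$$\mathrm{TV}(Q_z^R,G^R)\le\tau_0/8+\alpha\tau_1+\xi+\alpha\tau\le\tau .$$
By Lemma 5(b), $\mathrm{KL}(Q_z^R,G^R)\le A\tau^2$.

Thus $z$ satisfies all constraints defining $K_R(P')$ up to an additive $\gamma=O(\zeta)$. Take $z^\circ$ and $\tau^\circ$ for $P'$. Lemma 5(c) gives $|z-z^\circ|^2=O((\tau^\circ)^2+\gamma)$. By (4) and Lemma 2, $z$ is within $O(\sqrt\zeta)$ of $K_R(P')$.

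*Bias.* Let $P\in\mathcal D$, and let $G$ be normal with $\varepsilon=\mathrm{TV}(P,G)\le\varepsilon_1$. Then $(G,\varepsilon/\alpha)\in H_R(P)$ for every $R$. Apply (3) to $z_k$ with $R=2^{-k}$, and let $k\to\infty$. The matrix part of $\theta(P)$ is positive semidefinite. Since $\mathrm{KL}$ is jointly weakly lower semicontinuous, the normal law with parameters $\theta(P)$ has divergence at most $2A\varepsilon^2/\alpha^2\le1$ from $G$. Lemma 4 completes the proof. □

We turn to $\mathcal G(q,\kappa)$. Put
$$p=\frac q{q-1},\qquad\lambda=3\kappa,\qquad B=128q\lambda^2,\qquad\varepsilon_0=\frac1{4\lambda^2B},\qquad\varepsilon_1=\frac{10^{-5}}{q\kappa^4}\le\frac{\varepsilon_0}2 .$$
From now on $f,g,h$ are affine functions on $\mathbb R^d$. For a measure $\nu$ we write $\nu(f)$ for the integral and $|\nu|$ for the mass, and we put
$$\|f\|_{\nu,R}^2=\nu(f^2)+R^2|\nabla f|^2 .$$
For $P\in\mathcal D$ define
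$$N_R(f)=\inf\{\|f\|_{\nu,R}:\ 0\le\nu\le P,\ |\nu|\ge1-\varepsilon_0\},$$
$$W_R(P)=\{0\le\nu\le P:\ |\nu|\ge1-\varepsilon_0,\ \ \nu(|f|^q)\le\lambda^qN_R(f)^q\text{ for all }f\}.$$
The set $W_R(P)$ is convex, weakly compact and increasing in $R$. First and second moments are continuous on it, because its $q$-th moments are bounded.

Let $G\in\mathcal G$ be within $\varepsilon_1$ of $P$. By (1), $G(|f|^q)^{1/q}\le\sqrt2\,\kappa\,G(f^2)^{1/2}$. By Hölder's inequality, deleting mass $2\varepsilon_0$ from $G$ removes less than half of $G(f^2)$. Hence
$$\tfrac12G(f^2)\le N_0(f)^2\le G(f^2),\qquad(P\wedge G)(|f|^q)\le\big(\tfrac23\lambda N_0(f)\big)^q . \tag{5}$$
So $P\wedge G$, whose mass is at least $1-\varepsilon_0/2$, belongs to every $W_R(P)$.

For $0\le w\le1$ let
$$\varphi(w)=\frac1q\int_w^1\frac{(s-w)(1-s)^{p-2}}s\,ds,\qquad\text{so that}\qquad\varphi''(w)=\frac{(1-w)^{p-2}}{qw}.$$
The inequalities $s-w\le(s-w)/s\le1-w$ give
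$$\tfrac12(1-w)^p\le\varphi(w)\le(1-w)^p . \tag{6}$$
For $\nu=wP$ put $I(\nu)=\int\varphi(w)\,dP$. The potential is $J(\nu)=I(\nu)^{2/p}$. It is convex and lower semicontinuous, and $J(\nu)\le(1-|\nu|)^{2/p}$. In particular $BJ\le1$ on $W_R(P)$.

**Lemma 7.** *Let $\nu,\nu^*\in W_R(P)$, with midpoint $\bar\nu$, and suppose that $N_R(g)^2\le BJ(\nu^*)$. Then, for every $h$,*
$$\big[(\nu-\nu^*)(h(1+g))\big]^2\le B\,\big[J(\nu)+J(\nu^*)-2J(\bar\nu)\big]\,N_R(h)^2 .$$

*Proof.* Let $w,w^*,\bar w$ be the three densities. Put $\bar I=I(\bar\nu)$ and
$$U=\int(w-w^*)^2\varphi''(\bar w)\,dP,$$
the integrand being zero where $w=w^*$. Between $w$ and $w^*$ we have $\varphi''\ge\varphi''(\bar w)/4$. Therefore $I(\nu)+I(\nu^*)-2\bar I\ge U/16$. The tangent inequality for $x^{2/p}$ at $\bar I$ then gives
$$J(\nu)+J(\nu^*)-2J(\bar\nu)\ge\bar I^{\,1-2/q}\,U/16 . \tag{7}$$

By the Cauchy–Schwarz inequality, the left side in the lemma is at most
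$$2qU\,\big[\bar\nu\big(h^2(1-\bar w)^{2-p}\big)+\bar\nu(h^2g^2)\big].$$
Since $(2-p)q/(q-2)=p$, Hölder's inequality and (6) bound the first term in the brackets by $2\lambda^2N_R(h)^2\bar I^{\,1-2/q}$.

The second term is at most $\lambda^4N_R(h)^2BJ(\nu^*)$, because $q\ge4$. We have $I(\nu^*)\le\varepsilon_0$. Also $I(\nu^*)\le8\bar I$, by (6) and $1-w^*\le2(1-\bar w)$. Thus $J(\nu^*)\le8\varepsilon_0\bar I^{\,1-2/q}$, and the second term obeys the same bound as the first.

The total is at most $8q\lambda^2U\bar I^{\,1-2/q}N_R(h)^2$. Now apply (7). □

**Proof of Theorem 2.** Define
$$L_R(\nu,z)=\sup_f\big\{2f(z)-2\nu(f)-\|f\|_{\nu,R}^2\big\}=\sup_{f\ne0}\frac{(f(z)-\nu(f))^2}{\|f\|_{\nu,R}^2}, \tag{8}$$
$$K_R(P)=\{z:\ L_R(\nu,z)\le BJ(\nu)\text{ for all }\nu\in W_R(P)\}.$$
These sets are closed and convex, and they commute with orthogonal maps.

Let $\nu^\circ=w^\circ P$ minimize $J$ on $W_R(P)$, and let $z^\circ$ be the mean of $\nu^\circ/|\nu^\circ|$. Take any $\nu=wP\in W_R(P)$. By (6), both $1-w$ and $1-w^\circ$ have $L^p(P)$ norm at most $2\sqrt{J(\nu)}$. Since $|w-w^\circ|\le w^\circ(1-w)+w(1-w^\circ)$, Hölder's inequality gives
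$$|\nu^\circ(f)-\nu(f)|\le4\lambda N_R(f)\sqrt{J(\nu)}.$$
The same bound holds for $|f(z^\circ)-\nu^\circ(f)|=|\nu^\circ(f)|(1-|\nu^\circ|)/|\nu^\circ|$. Consequently
$$L_R(\nu,z^\circ)\le64\lambda^2J(\nu)\le BJ(\nu)/2 , \tag{9}$$
and $K_R(P)$ is nonempty.

*Condition* (a). Use the constraint for $P\wedge G_P$ with $f(x)=v\cdot(x-\mu)$, where $|v|=1$ and $\mu$ is the mean of $G_P$. It gives $|z-\mu|\le1+\sqrt2$.

*Condition* (b). Let $z\in K_R(P)$, and let $\nu^*$ maximize $L_R(\cdot,z)-BJ$ over $W_{R/2}(P)$. Let $g$ attain the first supremum in (8) for $(\nu^*,z)$. Then
$$f(z)-\nu^*(f)=\nu^*(fg)+R^2\,\nabla f\cdot\nabla g\quad\text{for all }f,\qquad\|g\|_{\nu^*,R}^2=L_R(\nu^*,z)\le BJ(\nu^*).$$
Put $z'=z-\frac34R^2\nabla g$. Then $|z'-z|\le R$, and the first identity holds with $(z',R/2)$ in place of $(z,R)$.

Let $\nu\in W_{R/2}(P)$, $\Delta=\nu-\nu^*$ and $\bar\nu=(\nu+\nu^*)/2$. Using $g$ as a test function in (8) gives
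$$L_R(\bar\nu,z)\ge L_R(\nu^*,z)-\tfrac12\Delta(2g+g^2).$$
By the maximality of $\nu^*$, it follows that
$$-\Delta(2g+g^2)\le2B\big(J(\bar\nu)-J(\nu^*)\big). \tag{10}$$
For $f=g+h$, the identity for $z'$ yields
$$2f(z')-2\nu(f)-\|f\|_{\nu,R/2}^2=\|g\|_{\nu^*,R/2}^2-\Delta(2g+g^2)-2\Delta\big(h(1+g)\big)-\|h\|_{\nu,R/2}^2 .$$
The first term on the right is at most $BJ(\nu^*)$. The second is bounded by (10). By Lemma 7 at resolution $R/2$, the last two together are at most $B[J(\nu)+J(\nu^*)-2J(\bar\nu)]$. These three bounds add up to $BJ(\nu)$. Hence $z'\in K_{R/2}(P)$.

*Condition* (c). Primes refer to $P'$. Put $\eta=\pi(P,P')=R\zeta$, and take a coupling with $|X-X'|\le\eta$ on an event $\Omega$ of probability at least $1-\eta$. For $\nu'=w'P'\le P'$ define
$$\tilde\nu(E)=\mathbb E\big[w'(X')\,1_\Omega\,1_E(X)\big],\qquad\nu=(1-t)\tilde\nu+t\,(P\wedge G_P).$$
Then $\tilde\nu\le P$ and $|\tilde\nu|\ge|\nu'|-\eta$. Jensen's inequality gives $I(\tilde\nu)\le I'(\nu')+\eta$. For $s\ge1$, the $L^s(\tilde\nu)$ norm of $f$ exceeds its $L^s(\nu')$ norm by at most $\eta|\nabla f|\le\zeta N_R'(f)$. If $|\nu'|\ge1-\varepsilon_0$ and $2\eta/\varepsilon_0\le t\le1$, then $|\nu|\ge1-\varepsilon_0$.

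First take $t=2\eta/\varepsilon_0$, and let $\nu'$ approach the infimum defining $N_R'(f)$. With (5), this gives $N_R\le(1+O(\zeta))N_R'$. The reverse comparison follows by symmetry.

Next let $\nu'\in W_R(P')$. By (5),
$$\nu(|f|^q)\le\lambda^qN_R(f)^q\big[(1-t)(1+O(\zeta))+t\,(2/3)^q\big].$$
So $\nu\in W_R(P)$ when $t$ is a sufficiently large constant multiple of $\zeta$. For this choice, $J(\nu)\le J'(\nu')+O(\zeta)$, and
$$|\nu(f)-\nu'(f)|=O(\sqrt\zeta)N_R'(f),\qquad|\nu(f^2)-\nu'(f^2)|=O(\sqrt\zeta)N_R'(f)^2 .$$
Here the displacement and the mixing each contribute $O(\zeta)$. The complement of $\Omega$ contributes $O(\sqrt\eta)$, by the fourth moment bound. It follows from (8) that every $z\in K_R(P)$ satisfies
$$L_R(\nu',z)\le BJ'(\nu')+\gamma\quad\text{for all }\nu'\in W_R(P'),\qquad\gamma=O(\sqrt\zeta).$$

Take $\nu^\circ$ and $z^\circ$ for $P'$. For a unit vector $v$, the function $f(x)=v\cdot(x-z^\circ)$ has $\nu^\circ(f)=0$. Centering instead at the mean of $G_{P'}$ can only increase its second moment, so (5) gives $\nu^\circ(f^2)\le2\lambda^2$. Thus $|z-z^\circ|^2=O(BJ'(\nu^\circ)+\gamma)$. By (9) and Lemma 2, $z$ is within $O(\zeta^{1/4})$ of $K_R(P')$.

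*Bias.* Let $P\in\mathcal D$ and $G\in\mathcal G$, with $\varepsilon=\mathrm{TV}(P,G)\le\varepsilon_1$, and put $\nu=P\wedge G$. Let $f(x)=v\cdot(x-\mu)$ with $v^\top\Sigma v\le1$. Passing to the limit in the constraints for $z_k$ gives $|f(\theta(P))-\nu(f)|\le\sqrt B\,\varepsilon^{1/p}$. By Hölder's inequality, $|\nu(f)|=|(G-\nu)(f)|\le\kappa\varepsilon^{1/p}$. Since $\sqrt B+\kappa\le35\kappa\sqrt q$, Lemma 4 completes the proof. □

**Proof of Proposition 1.** Put $T^{(d)}=T$. For $k=d-1,\dots,1$, let $D_n$ divide coordinate $k+1$ by $n$, and define
$$T^{(k)}(P)=\lim_nD_n^{-1}T^{(k+1)}(D_nP).$$
The limit is taken in $[-\infty,\infty]^d$ along a fixed free ultrafilter. Each bias bound confines the estimate to a compact ellipsoid that transforms equivariantly under $D_n$, so the bound is preserved.

We argue by induction, using the weak continuity of $T$. The first $k$ coordinates of $T^{(k)}(P)$ are those of $T$ at the law of $(X_1,\dots,X_k,0,\dots,0)$. Coordinate $j>k$ depends only on the law of $(X_1,\dots,X_j)$. The required functional is $T^{(1)}$, with any infinite coordinate replaced by zero. □

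## 4. Final remarks

The closest earlier work on the sequential problem is that of Kane, Diakonikolas, Xiao and Liu [11], who estimate a mean as its coordinates arrive. Under a stability condition, their efficient algorithm loses a factor logarithmic in the number of rounds. They remove that factor, with an inefficient algorithm, for certain product laws. Proposition 1 shows that for small contamination no such factor is needed in the bias, either for correlated normal laws or under (1), even in the Mahalanobis norm of an unknown covariance.

Several ingredients come from elsewhere. The potential $\Psi_\tau$, quadratic near zero and linear beyond a threshold, adapts an idea from the treatment of product laws in [11]. Describing candidate models by submeasures of the data is standard in work on resilience [18, 20]. Inequality (7) is a weighted relative of the uniform convexity of $L^p$ [2]. Removing Gaussian noise by successive fitted conditional laws is the mechanism of diffusion models [17].

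The results have clear limits. The constants are far from practical, and in particular the admissible contamination levels are very small. We claim no efficient algorithm, and no optimal sampling rate for the procedure in Theorem 1. We do not know whether the exponent $1/8$ can be raised to $1$ with a dimension-free constant. Nor do we know whether Theorem 2 extends to $2<q<4$ or to scatter.

Within these limits, the objection recorded in [14] has an answer for the models considered here. Requiring qualitative robustness at every law rules out exact affine equivariance, but for small contamination it leaves the optimal order of the affine invariant bias unchanged, uniformly in the dimension.
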